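# The Exact Precision Threshold for Universal Learning with Mini-Batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-precision gradients and large batches make training cheaper, but together they can hide individual examples from the learner. Abbe, Kamath, Malach, Sandon and Srebro (2021) proved that SGD with batch size $b$ and gradient precision $\rho$ simulates every sample-based learner when $b\rho<1/8$. They also proved that it is confined to statistical queries when $b\rho^2\gg\log n$, where $n$ is the input dimension, and they left the range in between open. We show that universality ends at $b\rho=4$, up to a term that vanishes with $\rho$. From that point on, the excess square loss that SGD must concede with $M$ steps and $M$ parameters has exact order $\min\{1,\rho^2+b\rho^2/\log M\}$. For realizable problems, the threshold depends on computation. Unrestricted models are universal if and only if $b\rho=O(1)$, whereas for efficiently computable models the threshold is again $4$, provided one-way functions exist.

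## 1 INTRODUCTION

Gradients are routinely averaged over large batches and stored with few bits. Both operations discard information. One example moves a batch gradient by about $1/b$, so its contribution can disappear when the gradient is rounded to precision $\rho$. It is natural to ask whether this limits what can be learned, even with the best possible architecture.

Abbe et al. (2021) formalized this question and answered it at two extremes. With a little more than $\log_2b+3$ bits of precision, SGD on a suitable model is *universal*: it matches any learner that sees the examples directly. With about $\frac12\log_2b$ bits or fewer, it is no stronger than statistical query learning. Their analysis leaves open all batch sizes between $1/\rho$ and $\log(n)/\rho^2$.

In this paper, we locate the point at which universality is lost, and we determine the resulting loss of accuracy at every larger batch size. The main difficulty lies near the threshold. There, rounding can conceal only a bounded number of examples per batch, while a long run sees many atypical batches. A lower bound must hide information even in those batches, and an optimal learner must exploit them.

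### 1.1 Our contributions

We work in the model of Abbe et al. (2021).

- **A sharp threshold.** SGD simulates every learner, with polynomial overhead, if $b\rho\le4-O(\rho^{1/4})$. If $b\rho\ge4$, it fails to do so with any number of steps and parameters.
- **The price of crossing it.** For $b\rho\ge4$ and a budget of $M$ steps and parameters, the optimal simulation error has order $\min\{1,\rho^2+b\rho^2/\log M\}$. Near the threshold, this is much smaller than $\rho$, the fraction of examples that rounding can alter.
- **Realizable problems.** Unrestricted models learn all PAC-learnable problems if and only if $b\rho=O(1)$. If one-way functions exist, efficient models lose universality at $b\rho=4$.

The lower bounds at the threshold rest on an exact identity (Lemma 3.1). Deleting a single example can turn an i.i.d. batch from one distribution into an i.i.d. batch from another.

### 1.2 Related work

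**Universality of differentiable learning.** Abbe and Sandon (2020) proved universality for batches of size one. Abbe et al. (2021), the closest work, extended it to $b\rho<1/8$. From these papers we borrow the idea of storing query answers in parameters and keeping a clock. Barzilai and Shamir (2026) prove limitations of standard SGD for multi-index models, whereas our lower bounds cover every differentiable model.

**Statistical queries.** Our large-batch lower bound adapts the parity argument of Kearns (1998) and Blum et al. (1994). The passage from probability estimates to variance-sensitive mean estimates is in the spirit of Feldman (2017). We combine it with minimum-distance estimation (Donoho and Liu, 1988) and convexification (Lee et al., 1996). Hiding a pseudorandom key in a weak statistical signal goes back to Decatur et al. (1999).

**Reconstruction and contamination.** Recovering data from noisy sums originates with Dinur and Nissim (2003); see Vadhan (2017) for its dependence on the number of queries. Our version uses the block argument of Montgomery-Smith (1990), sharpened near the threshold by dithering (Gray and Stockham, 1993). Deletion is a form of subtractive contamination, for which Blanc and Valiant (2025) compare adaptive and oblivious adversaries. Such comparisons are approximate, while we need exact equality of laws with one deletion.

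## 2 BACKGROUND AND NOTATIONS

### 2.1 Notations

Examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$, where $\mathcal X=\{0,1\}^n$. We write $P\varphi$ for the expectation of $\varphi$ under $P$. A predictor $f$ has loss $\ell_f(x,y)=\frac12(f(x)-y)^2$ and risk $\mathcal L_P(f)=P\ell_f$. Clipping $f$ to $[0,1]$ never increases its loss.

An *$m$-sample learner* $\mathcal A$ maps $m$ i.i.d. examples, and possibly random bits, to a predictor. Its expected risk is $\mathrm{err}(\mathcal A,P)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 SGD with rounded gradients

**Definition 2.1** (Abbe et al., 2021). An *SGD method* consists of a model $f_w$, differentiable at almost every $w\in\mathbb R^p$, an initial distribution, a step size and a number of steps $T$. Step $t$ draws a fresh batch of $b$ examples, clips each per-example gradient entrywise to $[-1,1]$, and forms the average $\bar g_t$. It then descends along a *valid rounding*, meaning any
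$$g_t\in\rho\mathbb Z^p\quad\text{with}\quad\|g_t-\bar g_t\|_\infty\le3\rho/4 .$$
The error of the method is $\mathbb E[\sup\mathcal L_P(f_{w_T})]$. The supremum is over valid roundings, and the expectation is over the initialization and the batches.

At a point of non-differentiability, every $g_t\in[-1,1]^p$ is declared valid. In lower bounds we may therefore treat undefined gradients as zero. We will repeatedly use the following consequence of the definition:
$$\|\tilde g-\bar g_t\|_\infty\le\rho/4\ \Longrightarrow\ \text{rounding }\tilde g\text{ to the nearest point of }\rho\mathbb Z^p\text{ is valid.}\tag{1}$$

**Theorem 2.2** (Abbe et al., 2021, Theorem 1a). *Let $b\rho<1/8$ and $\delta>0$. For every deterministic $m$-sample learner $\mathcal A$, some SGD method with $T=O(mn/\delta)$ and $p=O(T(n+\log b))$ has error at most $\mathrm{err}(\mathcal A,P)+\delta$ for all $P$.*

### 2.3 The price of precision

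**Definition 2.3.** The *price of precision* with budget $M$ is
$$\Delta=\sup_{\mathcal A}\ \inf_{\mathcal A'}\ \sup_P\ \big[\mathrm{err}(\mathcal A',P)-\mathrm{err}(\mathcal A,P)\big],$$
where $\mathcal A$ ranges over $m$-sample learners and $\mathcal A'$ over SGD methods with $T,p\le M$.

This is the best additive error in the simulation relation of Abbe et al. (2021).

We also consider their classes of problems. A *realizable problem* is a sequence of sets $\mathcal P_n$ of distributions under which $y$ is a function of $x$. It is *learnable* if, for every inverse polynomial $\varepsilon(n)$, polynomial resources give error at most $\varepsilon(n)$ on all of $\mathcal P_n$, for all large $n$. We write $\mathsf{PAC}$ for the problems learnable from samples, and $\mathsf{SGD}[b,\rho]$ for those learnable by SGD with given $b(n),\rho(n)$.

An SGD method is *efficient* if $T$ is polynomial and polynomial-size circuits sample its initialization and compute its predictions, per-example gradients and updates at all reachable iterates.

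## 3 THE PRECISION THRESHOLD AND THE PRICE OF CROSSING IT

We first explain why the value $4$ is critical. We then state the theorems and describe the learner that attains the upper bound. All proofs are in the supplementary materials.

### 3.1 Rounding as deletion

Omitting one example from the gradient sum changes each entry of $\bar g_t$ by at most $1/b$. By (1), this omission passes for a rounding error as soon as $b\rho\ge4$. One omission is enough to change the distribution exactly.

**Lemma 3.1.** *Let $P$ and $Q=(1+a)P$ be distributions on a finite set, where $|a|\le1/(4t)$ for an integer $t\ge1$. There is a randomized rule that deletes exactly one of $z_1,\dots,z_t\sim P^t$ and leaves a sample with law $Q^{t-1}$.*

Rejection sampling also converts $P$ into $Q$, but it sometimes deletes several examples. A long training run would encounter those exceptions. Lemma 3.1 has none.

### 3.2 Main theorems

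Let $N=nmb/\rho$, and let $C_0$ be a sufficiently large absolute constant.

**(A1)** $1/\rho$ is an integer and $1/\rho\ge C_0$.

**(A2)** $m\ge C_0n/\rho^2$.

**(A3)** $N^{C_0}\le M\le2^{n/C_0}$.

Assumption (A2) gives the simulated learner enough data to be worth competing with. Assumption (A3) allows any sufficiently large polynomial budget when the other parameters are polynomial in $n$.

**Theorem 3.2.** *Under (A1)–(A3), the following hold.*

*(a) If $b\rho\le4-C\rho^{1/4}$, then $\Delta\le M^{-c}$.*

*(b) If $b\rho\ge4$, then*
$$c\min\Big\{1,\ \rho^2+\frac{b\rho^2}{\log M}\Big\}\ \le\ \Delta\ \le\ C\min\Big\{1,\ \rho^2+\frac{b\rho^2}{\log M}\Big\}.$$

The upper bounds and the lower bound $c\rho^2$ do not use $M\le2^{n/C_0}$. With an unlimited budget, the price is therefore $\Theta(\rho^2)$ for every $b\ge4/\rho$. If $b$ is a large power of two and $\rho=2^{-d}$, universality holds exactly when $d\ge\log_2b-1$.

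In the next two theorems, $b(n)$ and $1/\rho(n)$ are polynomially bounded and satisfy (A1).

**Theorem 3.3.** *$\mathsf{SGD}[b,\rho]=\mathsf{PAC}$ if and only if $b\rho=O(1)$.*

**Theorem 3.4.** *(a) If $b\rho\le4-C\rho^{1/4}$, efficient SGD methods learn every realizable problem that is learnable in polynomial time.*

*(b) Suppose that one-way functions secure against polynomial-size circuits exist. Then there is a realizable problem, learnable in polynomial time by statistical queries, on which every efficient SGD method has worst-case error at least $1/8-o(1)$ along the values of $n$ with $b\rho\ge4$.*

The constant predictor $1/2$ has risk $1/8$, so in part (b) training gains essentially nothing.

### 3.3 Estimation below the precision

Fix an integer $\Lambda\le b$, of order $\min\{b,\log M\}$. One SGD step can recover the histogram of the inputs carrying a chosen label, up to $\ell_1$ error
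$$k=8b\rho+64b^2\rho^2/\Lambda.\tag{2}$$
Averaging these histograms estimates probabilities only to within $k/b\ge\rho$. To do better for a rare event, we give extra weight to batches in which it occurs unusually often. In those batches, $k$ errors matter less.

> **Algorithm 1. Learning from approximate histograms**
>
> **Input:** a finite class $\mathcal F$; a family $\mathcal E$ of events, each confined to one label; $T_0$ reconstructed histograms for each label. Set $\Theta=16e^{2\Lambda}$.
>
> 1. For $A\in\mathcal E$, let $\hat K$ be its count in a histogram of its label. Let $\hat\mu(A)$ be the average of $\hat K/b$. For $u\in\{2,4,8,\dots\}$, let $\hat G(A,u)$ be the average of $\min\{u^{\hat K},\Theta\}$.
> 2. Write $G_Q(A,u)=(1+(u-1)Q(A))^b$. Find a distribution $Q$ such that, for all $A$ and $u$:
>    - (i) $|Q(A)-\hat\mu(A)|\le2k/b$;
>    - (ii) $\hat G(A,u)\le2u^kG_Q(A,u)$;
>    - (iii) $\hat G(A,u)\ge G_Q(A,u)/(2u^k)$ whenever $b\,Q(A)\,u^{3/2}\le\Lambda$.
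> 3. **Return** a minimizer of $\mathcal L_Q$ over $\mathcal F$, or the constant $1/2$ if no such $Q$ exists.

## 4 CONCLUSION, LIMITATIONS AND PERSPECTIVES

We have shown that the critical batch size for universality is $(4+o(1))/\rho$, and we have determined the price of every larger batch size up to constants.

The window $4-C\rho^{1/4}<b\rho<4$ remains undecided in Theorems 3.2 and 3.4. The number $4$ reflects the slack $\rho/4$ in (1): the transition occurs when this slack equals the contribution of one example. The lower bounds concern worst-case rounding, as the model prescribes, and need not hold for a particular hardware rule.

The models in our upper bounds are artificial, and Algorithm 1 is not computationally efficient. Theorem 3.4(a) gives efficiently computable models, but we have not realized them as networks with a fixed activation. Finally, the quadratic rate uses the curvature of the square loss. Finding the price for other losses is a natural next step.

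# Supplementary Materials

## A Proof of the lower bound in Theorem 3.2(b)

The bound follows from two propositions. Excess risk is measured from the best possible predictor.

**Proposition A.1.** *Let $b\rho\ge4$. For every $T$, there are two distributions on which some $m$-sample learner has expected excess risk at most $1/m$, while every SGD method with at most $T$ steps has expected excess risk at least*
$$c\max\big\{\rho^2,\ \min\{\rho,\ b\rho^2/\log(2T)\}\big\}$$
*on one of them.*

For $s\in\{0,1\}^n$ and $\eta\in(0,1]$, define $P_s$ as follows. With probability $1-\eta$, the input is $0$; otherwise it is uniform. The label is $\langle s,x\rangle\bmod2$.

**Proposition A.2.** *Let $n\ge2$ and $\kappa=b\rho\log(1+\rho/\eta)$. If an SGD method satisfies*
$$Tp\,\big(2e^{-\kappa/512}+64\rho^{-2}2^{-n}\big)\le1/16,$$
*then its error on some $P_s$ is at least $\eta/16$.*

Suppose first that $b\rho\le4096\log M$. Then Proposition A.1 with $T=M$ gives the lower bound, since (A2) absorbs the term $1/m$.

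Otherwise, set $\eta=\min\{1,b\rho^2/(4096\log M)\}\ge\rho$. Then $\kappa\ge b\rho^2/(2\eta)\ge2048\log M$, so Proposition A.2 applies by (A3). A learner returning a consistent parity has classification error above $\varepsilon$ with probability at most $2^ne^{-\varepsilon m}$. Its expected risk is thus at most $(n+1)/m\le\eta/32$. Hence $\Delta\ge\eta/32$, as required.

**Proof of Lemma 3.1.** Write $a_i=a(z_i)$. Delete index $i$ with probability
$$q_i=\frac1t\Big[1+\sum_{j\ne i}(a_j-a_i)\int_0^1\prod_{l\ne i,j}(1+sa_l)\,ds\Big].$$
The summand is antisymmetric in $(i,j)$, so $\sum_iq_i=1$. The sum over $j$ has absolute value at most $e^{1/4}/2<1$, so $q_i\ge0$.

Since $Pa=0$, integrating over $z_i$ gives
$$\mathbb E_{z_i}q_i=\frac1t\Big[1+\int_0^1\frac{d}{ds}\prod_{l\ne i}(1+sa_l)\,ds\Big]=\frac1t\prod_{l\ne i}(1+a_l).$$
Thus the deleted index is uniform and, given that index, the other points have law $Q^{t-1}$. ∎

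**Proof of Proposition A.1.** Set
$$d=\lfloor b\rho/4\rfloor,\quad t_0=\min\{b,\max\{d,\log(2T)\}\},\quad\mu=\frac{t_0}{8b},\quad\theta=\frac{d}{16t_0}.$$
Note that $d\ge b\rho/8$ and $\theta\le1/16$. Fix $x_0\ne x_1$. Under $P_\pm$, the example is $(x_0,0)$ with probability $1-\mu$. Otherwise its input is $x_1$ and its label is Bernoulli$(1/2\pm\theta)$.

The sample learner predicts $0$ at $x_0$. At $x_1$ it predicts the empirical label mean, or $1/2$ if $x_1$ is absent. With $K\sim\mathrm{Bin}(m,\mu)$, its expected excess risk is at most $\frac\mu4\mathbb E\frac1{K+1}\le1/m$.

Let $E$ be the event that every batch has at most $t_0$ copies of $x_1$. If $t_0=b$, then $E$ is certain. Otherwise, Chernoff's bound gives $\Pr(E^c)\le T(e/8)^{t_0}\le1/2$.

Consider a batch with $t\le t_0$ copies of $x_1$. If $t\le d$, delete them all. Otherwise, apply Lemma 3.1 to their labels $d$ times, each time moving the Bernoulli parameter by $\theta/d$ towards $1/2$. This is allowed because $|a|\le4\theta/d=1/(4t_0)$. In both cases, $(t-d)_+$ copies remain, with independent fair labels.

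Sum the remaining gradients, divide by $b$, and round to the nearest grid point. This is valid by (1), since $d/b\le\rho/4$. For batches with $t>t_0$, use any valid rounding.

Conditionally on $E$, the final predictor $f$ has the same law under $P_+$ and $P_-$. Its excess risk under $P_\pm$ is at least $\frac\mu2(f(x_1)-\frac12\mp\theta)^2$. Averaging over the sign gives expected excess risk at least
$$\mu\theta^2/4\ \ge\ c\,b\rho^2/t_0 .$$
Substituting the definition of $t_0$ proves the claim. ∎

**Proof of Proposition A.2.** Define $P_*$ like $P_s$, but with a fair label in the uniform component. Consider the reference trajectory that always uses the population gradient under $P_*$, rounded to the nearest grid point. It depends only on the initialization, which we fix. Draw $s$ uniformly.

Let $\varphi$ be a coordinate of the clipped per-example gradient at one step of this trajectory. Then
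$$P_s\varphi-P_*\varphi=\eta\,\mathbb E_x\Big[(-1)^{\langle s,x\rangle}\,\frac{\varphi(x,0)-\varphi(x,1)}2\Big].$$
By Parseval's identity, its absolute value exceeds $\rho/8$ with probability at most $64\rho^{-2}2^{-n}$.

Under $P_s$, we have $|\varphi-P_s\varphi|\le2$ and $\mathrm{Var}(\varphi)\le P_s(\varphi-\varphi(0,0))^2\le4\eta$. By Bennett's inequality, the batch average deviates from $P_s\varphi$ by more than $\rho/8$ with probability at most
$$2\exp\Big(-\frac{b\rho}{32}\log\Big(1+\frac\rho{16\eta}\Big)\Big)\le2e^{-\kappa/512}.$$
By (1) and a union bound, the entire reference trajectory is valid with probability at least $15/16$.

Clip its final predictor to $[0,1]$. Its loss on the uniform component is at most $1/2$, and has mean at least $(1-2^{-n})/8\ge3/32$ over $s$. The error averaged over $s$ is therefore at least $\eta(3/32-1/32)=\eta/16$. ∎

## B Tools for the upper bounds

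**Reduction to a finite class.** Clip the output of $\mathcal A$ and average it over the random bits. By convexity, the resulting deterministic learner is at least as good as $\mathcal A$. Its outputs form a class $\mathcal H$ of $[0,1]$-valued functions with
$$|\mathcal H|\le2^{m(n+1)},\qquad\min_{h\in\mathcal H}\mathcal L_P(h)\le\mathrm{err}(\mathcal A,P)\quad\text{for all }P.\tag{3}$$

**Programs.** A *history* is a finite list of nonzero vectors in $\rho\mathbb Z^q$. A *program* assigns to each history $\mathbf g$ a predictor $f_{\mathbf g}$ and a map $\Phi_{\mathbf g}:\mathcal X\to\mathbb R^q$, such that $(f_{\mathbf g}(x)-y)\Phi_{\mathbf g}(x)\in[-1,1]^q$.

At each step, the program receives a valid rounding of the batch average of this vector. It appends the answer to its history unless the answer is zero. It halts by choosing $\Phi_{\mathbf g}=0$.

**Lemma B.1.** *Any $T$ steps of a program are realized by SGD on a smooth model with $Tq$ parameters. An $r$-bit random seed costs $r$ more parameters. A polynomial-time program gives an efficient method.*

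**Proof.** Split $w$ into blocks $w^{(1)},\dots,w^{(T)}$. Associate with $\mathbf g=(g_1,\dots,g_j)$ the point $w_{\mathbf g}=(-g_1,\dots,-g_j,0,\dots,0)$. Distinct histories give distinct points of $\rho\mathbb Z^{Tq}$.

Let $\zeta$ be smooth, equal to $1$ near $0$, and supported in the $\ell_\infty$ ball of radius $\rho/3$. Summing over the finitely many reachable histories, define
$$f_w(x)=\sum_{\mathbf g}\zeta(w-w_{\mathbf g})\Big(f_{\mathbf g}(x)+\big\langle w^{(|\mathbf g|+1)},\Phi_{\mathbf g}(x)\big\rangle\Big),$$
where the inner product is omitted if $|\mathbf g|=T$.

At $w_{\mathbf g}$, the prediction is $f_{\mathbf g}$. The model gradient is $\Phi_{\mathbf g}$ in the next block and zero elsewhere. The only valid rounding of zero is zero. Hence SGD from $w=0$ with step size $1$ follows the program.

A seed is stored in extra coordinates, in which the model is made locally constant in the same way. At every iterate, the seed and history can be read from $w$, which gives efficiency. ∎

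We take $f_{\mathbf g}$ to be a constant $\lambda$ until the program halts. For a *query* $\varphi:\mathcal X\to[-1,1]$, rescaling produces the gradient coordinate $\omega_y\varphi(x)$, with the following weights. The parameter $\gamma\in(0,1)$ is fixed in Section D.

| Mode | $\lambda$ | $(\omega_0,\omega_1)$ |
|---|---|---|
| label 1 | $-\rho$ | $(\rho/(1+\rho),\ 1)$ |
| label 0 | $1+\rho$ | $(1,\ \rho/(1+\rho))$ |
| signed | $1/2$ | $(1,\ -1)$ |
| unsigned | $b/\gamma$ | $(1,\ 1-\gamma/b)$ |

The *reading* of $\varphi$ is $b$ times its answer. It is a multiple of $b\rho$ within $3b\rho/4$ of $\sum_i\omega_{y_i}\varphi(x_i)$. We always include the constant query $1$. Outside the signed mode, its batch average exceeds $3\rho/4$, so every step is recorded.

**Lemma B.2.** *For every integer $\Lambda\ge1$, there is a family $\Psi\subseteq\{\pm1\}^{\mathcal X}$ of size at most $4b(n+2)11^\Lambda$ such that every $e\in\mathbb Z^{\mathcal X}$ with $\|e\|_1\le2b$ satisfies*
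$$\|e\|_1\le2s+4s^2/\Lambda,\qquad\text{where } s=\max_{\psi\in\Psi}|\langle e,\psi\rangle|.$$

**Proof.** Fix $e\ne0$. Let $s_0>0$ solve $\|e\|_1=2s_0+4s_0^2/\Lambda$, and put $\theta=2s_0/\Lambda$. Split the support of $e$ greedily into blocks, closing a block as soon as its $\ell_2$ norm reaches $\theta$.

Integer vectors satisfy $\|\cdot\|_1\le\|\cdot\|_2^2$. Treating the last coordinate of a block separately, every block $B$, including a final unclosed one, therefore satisfies $\|e_B\|_1\le(\theta+1)\|e_B\|_2$. Hence $\sum_B\|e_B\|_2\ge2s_0$.

Select the first $\Lambda$ blocks, or all blocks if there are at most $\Lambda$. In either case, the selected $\ell_2$ norms sum to at least $2s_0$.

Let $\psi$ be uniformly random. By the Paley–Zygmund inequality and symmetry, $\langle e_B,\psi\rangle\ge\|e_B\|_2/2$ with probability at least $3/32$. These events are independent across blocks. Independently, the unselected coordinates contribute a nonnegative amount with probability at least $1/2$. Thus
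$$\Pr(\langle e,\psi\rangle\ge s_0)\ge\tfrac12\,11^{-\Lambda}.$$
The stated number of independent draws all fail with probability at most $\exp(-2b(n+2))$. A union bound over at most $2^{2b(n+2)}$ vectors completes the proof. ∎

**Reconstruction.** In label-$y$ mode, let $v$ be the histogram of the inputs with label $y$. Each reading is within $2b\rho$ of $\langle v,\psi\rangle$. Query all of $\Psi$, and choose any histogram $\hat v$ of mass at most $b$ with the same property. Lemma B.2, with $s\le4b\rho$, gives $\|v-\hat v\|_1\le k$ for the value $k$ in (2). This holds for every batch and every valid rounding.

## C Proof of the upper bound in Theorem 3.2(b)

Set $\Lambda=\min\{b,\lfloor(\log M)/14\rfloor\}$ and $\varepsilon=b\rho^2/\Lambda$. Then $\varepsilon\ge\rho^2$, and $\varepsilon$ has the order of $\rho^2+b\rho^2/\log M$.

Let $\mathcal F$ consist of the averages of $J=\rho^{-2}$ members of $\mathcal H$, with repetition. Let $\mathcal E$ consist of the events
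$$\{\ell_f-\ell_g>s\}\cap\{\text{label}=y\},\qquad f,g\in\mathcal F,\ s\ge0,\ y\in\{0,1\}.$$
There are at most $2|\mathcal F|^2(2^n+1)$ such events. Run Algorithm 1 with
$$T_0=\big\lceil C(\Theta^2+\rho^{-2})\log(\Lambda|\mathcal E|/\rho)\big\rceil.$$
By Lemmas B.1 and B.2, this uses $T,p\le N^Ce^{7\Lambda}\le M$. Call a distribution *feasible* if it satisfies (i)–(iii).

**Proposition C.1.** *With probability at least $1-\rho^2$, the true distribution $P$ is feasible for every sequence of valid roundings.*

**Proposition C.2.** *Let $P,Q$ be feasible, and let $\varphi=\ell_f-\ell_g$ with $f,g\in\mathcal F$. With $\sigma^2=P\varphi^2+Q\varphi^2$,*
$$|P\varphi-Q\varphi|\le C(\varepsilon+\sigma\sqrt\varepsilon).$$

We first deduce the upper bound. Let $f_P$ and $f_Q$ minimize $\mathcal L_P$ and $\mathcal L_Q$ over $\mathcal F$.

Any convex combination of members of $\mathcal H$ can be replaced by the average of $J$ independent draws from it. This increases the expected risk by at most $1/(8J)$. Applying this to $(f_P+f_Q)/2$ gives
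$$\mathcal L_Q(f_Q)-\frac1{8J}\le\frac{\mathcal L_Q(f_Q)+\mathcal L_Q(f_P)}2-\frac18Q(f_P-f_Q)^2 .$$
The same holds with $P$ and $Q$ exchanged.

Put $\varphi=\ell_{f_Q}-\ell_{f_P}$ and $\Gamma=P\varphi-Q\varphi$. Adding the two inequalities and using $|\varphi|\le|f_P-f_Q|$ yields $\sigma^2\le4\Gamma+2\varepsilon$. Proposition C.2 then gives $\Gamma\le C\varepsilon$. Since $Q\varphi\le0$,
$$\mathcal L_P(f_Q)\le\mathcal L_P(f_P)+\Gamma\le\min_{h\in\mathcal H}\mathcal L_P(h)+C\varepsilon.$$
The output always has risk at most $1/2$, so the failure event costs at most $\rho^2/2$. By (3), $\Delta\le C\min\{1,\varepsilon\}$.

**Proof of Proposition C.1.** The true count of $A$ in a batch is $K\sim\mathrm{Bin}(b,P(A))$, and $|K-\hat K|\le k$. Let $Y=u^K$, so that $\mathbb EY=G_P(A,u)\ge1$.

The variable $\min\{Y,\Theta\}$ is the same for all $u\ge\Theta$, so only $O(\Lambda)$ values of $u$ need be considered. By Hoeffding's inequality, the following hold simultaneously with probability at least $1-\rho^2$:

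- every average of $K/b$ is within $\rho$ of its mean;
- every average of $\min\{Y,\Theta\}$ is within $1/4$ of its mean.

This event depends only on the batches. On it, (i) holds, and the average of $\min\{Y,\Theta\}$ is at most $2\mathbb EY$.

If $bP(A)u^{3/2}\le\Lambda$, then $\mathbb EY^{3/2}\le e^\Lambda$. Consequently,
$$\mathbb E(Y-\Theta)_+\le\Theta^{-1/2}\,\mathbb EY^{3/2}\le1/4 .$$
The average is then at least $\mathbb EY-1/2\ge\mathbb EY/2$. Replacing $K$ by $\hat K$ changes each truncated term by a factor of at most $u^k$. This proves (ii) and (iii). ∎

**Proof of Proposition C.2.** Fix $A\in\mathcal E$, and let $\mu\ge\mu'$ be its probabilities under the two distributions. We claim that
$$\mu-\mu'\le\frac{Ck}b\min\big\{1,(b\mu/\Lambda)^{3/5}\big\}.\tag{4}$$
Assume $\mu>0$. If $(\Lambda/(b\mu))^{2/3}<2$, then (4) follows from (i).

Otherwise, let $u$ be the largest power of two not exceeding $(\Lambda/(b\mu))^{2/3}$. Apply (iii) to the distribution with probability $\mu$, and (ii) to the other. Since $k\ge1$,
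$$b\log\frac{1+(u-1)\mu}{1+(u-1)\mu'}\le\log4+2k\log u\le4k\log u .$$
We have $u\mu\le\Lambda/b\le1$, so the left side is at least $bu(\mu-\mu')/4$. Now $(\log u)/u\le Cu^{-9/10}$ gives (4).

Write $\varphi=\int_0^1(\mathbf 1\{\varphi>s\}-\mathbf 1\{-\varphi>s\})\,ds$ and split each event by label. The four resulting events belong to $\mathcal E$, and each has probability at most $\sigma^2/s^2$ under both distributions. With $s_0=\sigma\sqrt{b/\Lambda}$, inequality (4) gives
$$|P\varphi-Q\varphi|\le\frac{Ck}b\int_0^1\min\{1,(s_0/s)^{6/5}\}\,ds\le C\min\Big\{\frac kb,\frac{k\sigma}{\sqrt{b\Lambda}}\Big\}.$$
If $b\rho\ge\Lambda$, then $k/b\le72\varepsilon$. Otherwise, $k\le72b\rho$ and $k/\sqrt{b\Lambda}\le72\sqrt\varepsilon$. ∎

## D Proof of Theorem 3.2(a)

If $b\rho<1/8$, apply Theorem 2.2 with $\delta=M^{-1/2}$ to the deterministic learner of Section B.

Otherwise, suppose $b\rho\le4-\beta$, where $\beta=C_1\rho^{1/4}$. Set $\gamma=\beta/25$ and $R=6(62/\beta)^2$. Since $b\ge1/(8\rho)$, a large absolute constant $C_1$ ensures
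$$\sqrt{b-1}\ge2(R+1).\tag{5}$$
Assumption (A1) ensures $\beta\le1$.

In the signed mode, let $v=\sum_i(1-2y_i)\mathbf 1_{x_i}$. In the unsigned mode, let $v=\sum_i\mathbf 1_{x_i}$. In both modes, the reading of $\varphi$ is within $3b\rho/4+\gamma$ of $\langle v,\varphi\rangle$. For sign-valued $\psi$, the integer $\langle v,\psi\rangle$ has the parity of $b$.

**Lemma D.1.** *Let $\psi,\chi$ be sign-valued, with $|\langle v,\chi\rangle|\ge54/\beta$. The readings of $\chi$ and of the dithered queries*
$$(1-\gamma)\psi+t\chi,\qquad t\in\{\gamma j/b:\ j=-b,\dots,b\},$$
*determine $\langle v,\psi\rangle$ in polynomial time.*

**Proof.** Let $(\alpha,\xi)=(\langle v,\psi\rangle,\langle v,\chi\rangle)$. Search for integers $\alpha',\xi'\in[-b,b]$, with $\alpha'\equiv b\pmod2$, that explain all these readings to within $3b\rho/4+\gamma$. The true pair qualifies. The reading of $\chi$ forces $|\xi-\xi'|\le7$.

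Suppose that $\alpha'\ne\alpha$, so that $|\alpha-\alpha'|\ge2$. For every $t$, the values
$$(1-\gamma)\alpha+t\xi\qquad\text{and}\qquad(1-\gamma)\alpha'+t\xi'$$
differ by at least $2-9\gamma$.

Their midpoint is affine in $t$, with absolute slope between $2/\gamma$ and $b$. It therefore sweeps an interval of length at least $4>b\rho$, in steps of at most $\gamma$. For some $t$, it lies within $\gamma/2$ of a point $z\in b\rho(\mathbb Z+\frac12)$.

For that $t$, the two values lie on opposite sides of $z$, each at distance at least $1-5\gamma>b\rho/4+\gamma$. Every multiple of $b\rho$ is at distance at least $b\rho/2$ from $z$. It is thus more than $3b\rho/4+\gamma$ away from one of the two values. No reading is consistent with both, a contradiction. ∎

**Exact recovery.** Take $\Psi$ from Lemma B.2 with $\Lambda=1$. Query $\Psi$ and the dithered queries for all pairs in $\Psi$.

If some $\chi\in\Psi$ has a reading of absolute value at least $58/\beta$, Lemma D.1 determines every $\langle v,\psi\rangle$. These values determine $v$, by Lemma B.2.

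Call a batch *large* if $\|v\|_1\ge R$. Lemma B.2 gives $\|v\|_1\le6\max_{\chi\in\Psi}\langle v,\chi\rangle^2$, so every large batch produces such a reading. The program therefore recognizes, records and recovers every large batch, whatever the rounding. By (5), all unsigned batches are large.

**Estimating risks.** For $h\in\mathcal H$, let $\psi_{h,s}=2\cdot\mathbf 1\{h>s\}-1$. Then
$$\mathcal L_P(h)=\frac18+\frac18\,\mathbb E(2h(x)-1)^2+\frac14\int_0^1\mathbb E\big[(1-2y)\psi_{h,s}(x)\big]\,ds.\tag{6}$$
There are at most $|\mathcal H|(2^n+1)$ distinct functions $\psi_{h,s}$. Set
$$T_0=\lfloor M^{1/4}\rfloor,\qquad\delta=C\sqrt{(mn+\log M)/T_0}.$$
First run $T_0$ unsigned steps. By Hoeffding's inequality, they estimate the middle term of (6) to within $\delta$ for all $h$, with probability at least $1-1/M$.

In the signed mode, opposite labels can cancel, so we need an estimator that uses only large batches. Fix $\psi=\psi_{h,s}$ and put $\mu=P\{(1-2y)\psi(x)=1\}$. Then $K=(b+\langle v,\psi\rangle)/2$ has law $\mathrm{Bin}(b,\mu)$. Define
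$$I=\{j:|2j+1-b|\ge R+1\},\qquad U=K\,\mathbf 1\{K-1\in I\},\qquad V=(b-K)\,\mathbf 1\{K\in I\}.$$
Both $U$ and $V$ vanish unless $|2K-b|\ge R$, in which case the batch is large. Moreover,
$$\mathbb EU=b\mu\pi,\qquad\mathbb EV=b(1-\mu)\pi,\qquad\text{where }\pi=\Pr\{\mathrm{Bin}(b-1,\mu)\in I\}.$$

A sum $W$ of $j$ i.i.d. signs, with any bias, satisfies $\mathbb EW^2\ge j$ and $\mathbb EW^4\le Cj^2+8(\mathbb EW)^4\le C(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\Pr(|W|\ge\sqrt j/2)\ge c_0$ for an absolute constant $c_0>0$. By (5), we have $\pi\ge c_0$, and each signed batch is large with probability at least $c_0$.

Run signed steps until $T_0$ large batches have been recorded, allowing $T_1=\lceil2T_0/c_0\rceil$ steps. This finishes except with probability $e^{-cT_0}$, in which case the predictor remains $1/2$.

Apply Hoeffding's inequality to $U/b$ and $V/b$, for every $\psi$ and every prefix of between $T_0$ and $T_1$ batches. With probability at least $1-1/M$, all these averages are within $\delta$ of their means. The ratio $\sum U/\sum(U+V)$ involves only recorded large batches, and it is then within $C\delta$ of $\mu$.

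Since $\mathbb E[(1-2y)\psi(x)]=2\mu-1$, equation (6) estimates every risk in $\mathcal H$ to within $C\delta$. Output a minimizer of the estimated risk. By (3) and (A3), the simulation error is at most $M^{-c}$. The program uses $T,p\le N^CM^{1/4}\le M$. ∎

## E Proofs for realizable problems

**Proof of Theorem 3.3.** A learner with $Tb$ examples can run SGD, so $\mathsf{SGD}[b,\rho]\subseteq\mathsf{PAC}$.

Suppose that $b\rho$ is unbounded. Take $\eta=\rho/n$ in Proposition A.2, so that $\kappa\ge b\rho\log n$. For any polynomial bounds on $T$ and $p$, the hypothesis of that proposition holds for infinitely many $n$. The error is then at least $\rho/(16n)$, which is bounded below by a fixed inverse polynomial. The problem $\{P_s\}$ thus belongs to $\mathsf{PAC}$ but not to $\mathsf{SGD}[b,\rho]$.

Now suppose that $b\rho=O(1)$. With $\Lambda=\lceil b\rho\rceil$, Section B reconstructs histograms with error at most $k_0=\lfloor72b\rho\rfloor=O(1)$. Assumption (A1) gives $2k_0+1\le b$.

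Given a problem in $\mathsf{PAC}$ and an inverse polynomial $\varepsilon$, put
$$\pi=(\varepsilon/2)^{2k_0+1},\qquad\varepsilon'=\pi/(8b).$$
Apply (3) to a learner with error at most $\varepsilon'/8$, and threshold its outputs at $1/2$. This gives a Boolean class $\mathcal H$, with $\log|\mathcal H|$ polynomial, that contains some $h^*$ of classification error at most $\varepsilon'$.

Run $T_0=\lceil C\pi^{-2}\log(2|\mathcal H|/\varepsilon)\rceil$ steps in each label mode. Score $h$ by the number of reconstructed histograms on which it makes more than $k_0$ mistakes. Output a hypothesis of lowest score.

The score of $h^*$ is at most the number of batches containing a true mistake of $h^*$. That number has mean at most $2T_0b\varepsilon'=T_0\pi/4$.

If $h$ has classification error above $\varepsilon$, its mistakes on one of the labels have mass at least $\varepsilon/2$. Its score is at least the number of batches in that mode containing $2k_0+1$ such mistakes. That number has mean at least $T_0\pi$.

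Neither number depends on the rounding. By Hoeffding's inequality, every such $h$ scores above $h^*$, simultaneously, with probability at least $1-\varepsilon$. The expected square loss of the output is therefore at most $\varepsilon$. All resources are polynomial. ∎

**Proof of Theorem 3.4(a).** Let the polynomial-time learner use $m$ examples, and let $\varepsilon$ be an inverse polynomial. Run $T=\lceil m/b\rceil$ signed steps. Labels are deterministic, so there is no cancellation, and $\|v\|_2^2\ge\|v\|_1=b$.

The seed selects a pairwise independent hash $H:\mathcal X\to[B]$, where $B$ is the least power of two above $2Tb^2/\varepsilon$. Query the constant $1$ and the functions $1-2\cdot\mathbf 1_E$ for all sets
$$E=\{x:H(x)=j,\ x_i=a\},\qquad j\in[B],\ i\in[n],\ a\in\{0,1\}.$$
If $b\rho<1/8$, their readings determine their integer values directly.

Otherwise, use the parameters of Section D, taking $\beta$ rational. The seed also selects $\lceil6\log(2T/\varepsilon)\rceil$ independent functions $\chi$ from a four-wise independent family of signs. Add these functions and the corresponding dithered queries. By Paley–Zygmund, each satisfies
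$$|\langle v,\chi\rangle|\ge\sqrt b/2\ge62/\beta$$
with probability at least $3/16$. Except with probability $\varepsilon/2$, every batch therefore has a reading of absolute value at least $58/\beta$ on some $\chi$. Lemma D.1 then recovers all values $\langle v,\mathbf 1_E\rangle$.

Except with probability $\varepsilon/2$, no two distinct inputs of a batch share a bucket. The recovered values then reveal the bits, label and multiplicity of every input. They are not all zero, so each step is recorded.

Shuffle each recovered batch, run the learner, and clip its output. The additional error is $O(\varepsilon)$, and Lemma B.1 makes the method efficient. ∎

**Proof of Theorem 3.4(b).** One-way functions imply pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). These are polynomial-time computable Boolean functions $F_s$ such that, for a uniform key $s$, no polynomial-size oracle circuit distinguishes $F_s$ from a random function with non-negligible advantage.

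Choose a constant $r$ with $b\le n^r$ for large $n$. Put $d=\lfloor n/2\rfloor$ and $\theta=n^{-r-2}$. Write $x=(x',x'')$ with $x'\in\{0,1\}^d$. For a key $s\in\{0,1\}^d$, define $D_s$ as follows:

- the bits $x'_i$ are independent, with means $\frac12+(-1)^{s_i}\theta$;
- $x''$ is uniform and independent of $x'$;
- $y=F_s(x'')$.

Estimating the $d$ means to accuracy $\theta/2$ reveals $s$. The problem is therefore learnable in polynomial time, from statistical queries or from samples.

Let $Q_s$ have uniform inputs and the same labeling function. Its density with respect to $D_s$ is $1\pm O(d\theta)$, which lies within $1\pm1/(4b)$ for large $n$. By Lemma 3.1, one deletion turns each batch into an exact sample from $Q_s^{b-1}$. When $b\rho\ge4$, summing the remaining gradients, dividing by $b$ and rounding is valid by (1).

For an efficient method, the resulting trajectory can be sampled by a polynomial-size circuit that evaluates $F_s$ at $T(b-1)$ uniform points. If $F_s$ were a random function, the clipped final predictor would have expected loss at least $1/8-o(1)$ on a fresh uniform point. By pseudorandomness, the same holds under $Q_s$, on average over $s$.

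The density ratio between $D_s$ and $Q_s$ is $1\pm o(1)$. Hence the error on some $D_s$ is at least $1/8-o(1)$. ∎
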